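# The Number of Cosines in an Optimal Translation Invariant Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghiasi-Shirazi, Safabakhsh and Shamsi (2010) showed that, within a stabilized class of translation invariant kernels, the margin on $l$ training points is maximized by a mixture of at most $l+1$ cosines. We show that the exact optimum is exponentially sparser once the sample contains a little noise. Let the data be bounded in $\mathbb R^n$, with $n$ fixed, and arbitrary except for polylogarithmically many random points with random labels. For the Gaussian stabilizer and the 2-norm soft margin, the optimal kernel is then, with high probability, unique and a mixture of $O((\log l/\log\log l)^n)$ cosines. The regularization parameter may be fixed or learned. The same bound holds for the stabilizer $\exp(-\beta\|\gamma\|^s)$ with any $s>1$, and it becomes $O((\log l)^{n/s})$ for $s\le1$. All these orders are sharp. Under polynomially small regularization they are attained by every distribution whose classes overlap on a cube. Without noise, the worst-case number is $l-1$ for $n\ge2$ and even $l\ge4$.

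**Keywords:** kernel learning, translation invariant kernels, support vector machines, sparsity, self-regularization

## 1. Introduction

A kernel learning method selects its feature space from the data, often from a convex hull of infinitely many basic kernels. The number of basic kernels in the solution determines the cost of storing and using it. This is especially clear for translation invariant kernels, where a classifier built from $m$ cosines is evaluated in $O(mn)$ operations, however many support vectors it has.

Lanckriet et al. (2004) used the margin to select a combination of finitely many kernels. Micchelli and Pontil (2005) and Argyriou et al. (2005) passed to compact families and bounded the number of selected kernels by $l+2$ and $l+1$, respectively. Ghiasi-Shirazi et al. (2010) admitted all frequencies in $\mathbb R^n$, damped by a stabilizer, and proved that some optimal kernel has at most $l+1$ cosines. Their experiments usually produced far fewer. The general representer theorems of Boyer et al. (2019) also give bounds linear in $l$. Bullins et al. (2018) bounded the number of Fourier features needed to approximate the best margin, which does not control the exact optimum.

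The closest results on exact optima concern the maximum likelihood estimator of a Gaussian mixture. Polyanskiy and Wu (2020) proved that it has $O(\log l)$ atoms in one dimension. Polyanskiy and Sellke (2025) showed that in higher dimensions bounded data can force arbitrarily many atoms. Jiang (2026) obtained $O((\log l/\log\log l)^n+\log l)$ atoms after giving every term of the likelihood a random weight. Han et al. (2026) obtained $O((\log l/\log\log l)^n)$ atoms without reweighting, for means restricted to a cube and independent data drawn from the model. These theorems do not apply to kernel learning, and they use randomness in all $l$ terms.

In this work we study the problem of Ghiasi-Shirazi et al. (2010), with its objective unchanged, for the stabilizers $\exp(-\beta\|\gamma\|^s)$. Put

$$D_l=\begin{cases}\log l/\log\log l,& s>1,\\ (\log l)^{1/s},&0<s\le1.\end{cases}$$

Our main result, Theorem 11, replaces $l+1$ by $O(D_l^n)$ and proves uniqueness. It needs only $O(D_l^n+\log l)$ random training points, and the others may be arbitrary. Theorem 12 gives a lower bound of the same order.

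Section 2 states the problem and its optimality conditions. Section 3 settles the worst case, showing that some assumption on the data is necessary. Section 4 introduces the noise model and locates many well-spread support vectors. In Section 5 we regard the optimal value as a function of their positions. It is almost flat in directions that preserve low-order moments, whereas a solution with many cosines forces curvature in one such direction. The link between support size and the Hessian of an optimal value is due to Jiang (2026), who differentiates with respect to artificial weights. Section 6 proves the lower bound, and Section 7 concludes. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $n$, $l$ | input dimension, number of training points |
| $l_y$ | number of points with label $y\in\{+1,-1\}$ |
| $X$ | the input space $[-1,1]^n$ |
| $\lvert\cdot\rvert$ | Euclidean norm, or total variation of a measure |
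| $\mathcal P_k$ | real polynomials of degree at most $k$ in $n$ variables |
| $M_R(h)$ | maximum modulus of $h$ on the polydisc of radius $R$ about $0$ in $\mathbb C^n$ |

Table 1: Notation

## 2. The Criterion and Its Optimality Conditions

Let $G(\gamma)=\exp(-\beta\|\gamma\|^s)$, where $\beta,s>0$ and the norm is arbitrary. A probability measure $p$ on $\mathbb R^n$ defines the kernel

$$k_p(x,z)=\int G(\gamma)\cos(\gamma^T(x-z))\,dp(\gamma).$$

Its *number of cosines* is the number of pairs $\{\gamma,-\gamma\}$ that meet the support of $p$.

Given $(x_u,y_u)\in X\times\{\pm1\}$, $u=1,\dots,l$, and $\max_y 1/l_y<C\le\infty$, let $\mathcal A$ be the set of vectors $0\le\alpha\le C$ whose entries sum to one on each class. Define

$$F_\alpha(\gamma)=\sum_u\alpha_uy_ue^{i\gamma^Tx_u},\qquad L(\alpha;\tau,p)=(1-\tau)\int G|F_\alpha|^2dp+\tau|\alpha|^2 .$$

The kernel learning problem is

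$$V=\max_{\tau\in I,\;p}\ \min_{\alpha\in\mathcal A}L(\alpha;\tau,p).\tag{1}$$

Either $I=\{\tau\}$ with $0\le\tau<1$, and we say that $\tau$ is *fixed*, or $I=[0,1]$, and $\tau$ is *learned*. These are problems (4) and (18) of Ghiasi-Shirazi et al. (2010). By the minimax results in their Section 4, the maximum is attained and $V=\min_{\mathcal A}U$, where

$$U(\alpha)=\max_{\tau\in I}\{(1-\tau)t(\alpha)+\tau|\alpha|^2\},\qquad t(\alpha)=\max_\gamma G(\gamma)|F_\alpha(\gamma)|^2 .$$

Any minimizer $\alpha$ of $U$ and any optimal pair $(\tau,p)$ thus form a saddle point, which we call a *solution*. If $\tau=1$, then $p$ plays no role and we take $p=\delta_0$. The optimal kernel is *unique* if all optimal pairs have the same $\tau$ and $k_p$. These facts and the next lemma also hold when $I$ is any closed subinterval of $[0,1]$ and the frequencies are restricted to a compact set containing $0$.

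**Lemma 1** *Let $(\alpha,\tau,p)$ be a solution, put $t=t(\alpha)$, and define*

$$f(z)=\int G(\gamma)\,\Re\big(\overline{F_\alpha(\gamma)}e^{i\gamma^Tz}\big)\,dp(\gamma).$$

*Then $|f|\le\sqrt t\le2$. If $\tau<1$, then $G|F_\alpha|^2=t$ on the support of $p$. There are $\rho_+,\rho_-\in[-3,3]$ such that the functions $r_y=\rho_y-(1-\tau)yf$ satisfy*

$$r_{y_u}(x_u)\ge\tau\alpha_u\ \text{ if }\alpha_u>0,\qquad r_{y_u}(x_u)\le\tau\alpha_u\ \text{ if }\alpha_u<C,\tag{2}$$

$$r_++r_-=\rho_++\rho_-\ge V\ge 4(\max I)/l.\tag{3}$$

**Proof** The first two claims follow from $G\le1$, $|F_\alpha|\le2$ and the saddle property. Conditions (2) are the KKT conditions for $\alpha$, with $\rho_\pm$ the multipliers of the class constraints. Each class has a point with $\alpha_u>0$ and a point with $\alpha_u<C$, so $|\rho_y|\le3$. Summing $\alpha_ur_{y_u}(x_u)\ge\tau\alpha_u^2$ gives $\rho_++\rho_-\ge V$. Finally, $|\alpha|^2\ge1/l_++1/l_-\ge4/l$. ■

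## 3. The Worst Case

We first show that, without assumptions on the data, $l+1$ can be lowered by two and no further.

**Theorem 2** *Every sample has an optimal kernel with at most $l-1$ cosines. Conversely, let $n\ge2$, $G(\gamma)=e^{-\beta|\gamma|^2}$ and $C>1$, and let $\tau$ be fixed. For every even $l\ge4$ there is a sample in $X$ whose optimal kernel is unique and has exactly $l-1$ cosines.*

**Proof** Take a solution, which we may assume has $\tau<1$. The vector $(f(x_u))_u$ is an average with respect to $p$. Modulo vectors that are constant on each class, it lies in a space of dimension $l-2$. Carathéodory's theorem gives a measure $p'$ on at most $l-1$ points of the support of $p$ that changes this vector only by class constants. Then (2) holds with shifted multipliers. Hence $\alpha$ minimizes $L(\cdot;\tau,p')$, and the minimum is still $V$.

For the converse, let $N=l-1$. Put a positive point at the origin and negative points at $x_u=\varepsilon(\cos\frac{2\pi u}N,\sin\frac{2\pi u}N,0,\dots,0)$, $u=1,\dots,N$. We let $\varepsilon\to0$ with $N$ fixed. By symmetry and convexity, the vector $\alpha$ that is uniform on each class minimizes $U$. Write $F=F_\alpha$. All maximizers of $G|F|^2$ lie in the plane of the data. In polar coordinates $(\varrho,\omega)$, with $\zeta=\varepsilon\varrho$, the Jacobi–Anger expansion gives

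$$F=1-J_0(\zeta)-2\sum_{k\ge1}i^{kN}J_{kN}(\zeta)\cos kN\omega,\qquad J_k(\zeta)\sim\frac{(\zeta/2)^k}{k!}.$$

We have $|F|\le\zeta^2/2$, and $\varepsilon^{-4}G|F|^2\to\varrho^4e^{-\beta\varrho^2}/16$ locally in $C^2$. The limit has a single maximum in $\varrho>0$, which is nondegenerate. So for small $\varepsilon$ each ray carries a single maximum, close to that of the limit.

Since $N$ is odd, $|F|^2$ is even and $\pi/N$-periodic in $\omega$, and

$$\partial_\omega|F|^2=-c_N\zeta^{2N}\big(\sin2N\omega+O(\zeta^2)\big),\qquad c_N>0,$$

with the error bounded in $C^1$. The critical angles are therefore exactly the multiples of $\pi/(2N)$. The global maximizers of $G|F|^2$ are $N$ pairs $\pm\gamma_j$ of equal length, with $\gamma_j$ a positive multiple of $x_j$.

Let an optimal $p$ give mass $p_j$ to $\{\pm\gamma_j\}$. The value $F_0=F(\gamma_j)$ does not depend on $j$, and

$$f(x_u)=G(\gamma_1)\sum_jp_j\,\phi\Big(\frac{2\pi(u-j)}N\Big),\qquad \phi(\omega)=\Re\big(\overline{F_0}\,e^{i\zeta\cos\omega}\big).$$

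By (2), this cyclic convolution is constant in $u$. We have $\Re F_0\sim(\zeta/2)^2$ and $|\Im F_0|\sim2(\zeta/2)^N/N!$. For even $k\in[2,N-1]$, the $k$th discrete Fourier coefficient of $\phi$ is therefore

$$\pm\frac{(\zeta/2)^{k+2}}{k!}(1+o(1))\pm\frac{2(\zeta/2)^{2N-k}}{N!\,(N-k)!}(1+o(1)).$$

The first term dominates if $k<N-1$. If $k=N-1$, the ratio of the two moduli tends to $N/2\ne1$. Since $\phi$ is even and $N$ is odd, all coefficients of nonzero index are nonzero. Hence $p_j=1/N$ for every $j$. ■

## 4. Samples Containing Noise

Fix an axis-parallel cube $Q\subseteq X$ of side $\sigma>0$ and a number $A\ge1$. A *noise point* has a uniform position in $Q$ and an independent uniform label. Our sample consists of $q$ independent noise points, each entered $\mu$ times, together with $l-q\mu$ arbitrary deterministic labelled points of $X$. The main theorem has $\mu=1$. Repetitions are used only to prove its sharpness.

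From now on we assume that

$$C\ge\frac{20}{q\mu},\qquad\text{and }\tau\text{ is either learned or fixed in }[l^{-A},1).\tag{4}$$

The letter $c$ denotes positive constants that may change between occurrences. These and the constants in $O(\cdot)$ depend only on $n,G,Q,A$, and $l$ is assumed large in terms of the same quantities.

### 4.1 Choosing the Scales

Put $t_0=l^{-4A-9}$. Choose $\Omega=c(\log l)^{1/s}$ so that $G<t_0/4$ outside $\Gamma=\{\gamma:\|\gamma\|_1\le\Omega\}$. For a large constant $K$, set

$$D=\lceil KD_l\rceil,\qquad\Theta=le^D,\qquad\eta=50(4e\Omega/D)^D .$$

For any prescribed $k$, a sufficiently large $K$ gives

$$D\ge k\Omega\quad\text{and}\quad\eta\le\Theta^{-k}\qquad\text{for large }l.\tag{5}$$

Indeed, if $s>1$, then $\log(D/4e\Omega)\ge\frac12(1-1/s)\log\log l$ for large $l$. If $s\le1$, then $\Omega/D\le c/K$ and $\Theta\le e^{2D}$.

The exponents in all bounds $\Theta^{O(1)}$ and $\Theta^{-O(1)}$ below are independent of $K$. We may therefore choose $K$ last, so that $\eta$ is negligible against each of them.

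Suppose that $h(z)=\int e^{i\gamma^Tz}d\lambda(\gamma)$, where $\lambda$ is supported in $2\Gamma$ and $|\lambda|\le25$. Let $\tilde h$ be its Taylor polynomial of degree $D$ at $0$. The exponential series and Cauchy's estimates give

$$M_2(h-\tilde h)\le\eta/2,\qquad\text{and all partial derivatives of }h-\tilde h\text{ of order}\le2\text{ are bounded by }\eta\text{ on }X.\tag{6}$$

Let $D'=3c_1D$, where $c_1$ is an integer depending only on $n$, specified in the proof of Lemma 7. Let $\bar\alpha_u=1/l_{y_u}$, and let $e_1$ be the first coordinate vector. We call the sample *regular* if the following two conditions hold.

- **(R1)** For each label $y$ and each $P\in\mathcal P_{2D'}$, the fraction of the $q$ noise points that have label $y$ and satisfy $P\ge0$ is within $1/20$ of $\operatorname{vol}(Q\cap\{P\ge0\})/(2\operatorname{vol}Q)$.
- **(R2)** $|F_{\bar\alpha}(e_1)|\ge l^{-A-3}$.

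Taking $P=0$ in (R1) gives $l_y\ge0.45q\mu$, so $C>1/l_y$, as Section 2 requires.

The sets in (R1) have VC dimension $O(D^n)$. By the theorem of Vapnik and Chervonenkis (1971), (R1) fails with probability at most $l^{-A-2}$ once $q\ge c(D^n+\log l)$. Condition now on everything except the first coordinate $\xi$ of one noise point. Failure of (R2) confines $e^{i\xi}$ to a disc of radius $l^{-A-2}$. Hence

$$\Pr(\text{the sample is regular})\ge1-l^{-A-1}\qquad\text{if }q\ge c(D^n+\log l).\tag{7}$$

### 4.2 Bounding the Frequencies

**Lemma 3** *For a regular sample, every solution with $\tau<1$ has $t\ge t_0$. Consequently every optimal $p$ is supported in $\Gamma$.*

**Proof** If $\tau<1$ is learned, then $t\ge|\alpha|^2\ge4/l$. Suppose that $\tau$ is fixed. The derivative of $L$ at $\alpha$ in the feasible direction $\bar\alpha-\alpha$ is nonnegative, and $\bar\alpha^T(\bar\alpha-\alpha)=0$. Thus

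$$\tau|\alpha-\bar\alpha|^2\le\sqrt t\,\|\alpha-\bar\alpha\|_1,$$

which gives $\|\alpha-\bar\alpha\|_1\le l\sqrt t/\tau$. It follows that $\sqrt{t(\bar\alpha)}\le(1+l/\tau)\sqrt t$, and (R2) yields $\sqrt t\ge c\,l^{-2A-4}$. On the support of $p$ we have $4G\ge t\ge t_0$. ■

### 4.3 Finding Well-Spread Support Vectors

**Lemma 4** *For a regular sample and any solution, there is a set $S$ of indices of at least $q/10$ different noise points, all with the same label, such that*

$$1/l\le\alpha_u\le C/2\qquad(u\in S).$$

*Moreover, $\tau\ge l^{-A}$ and $V\le40\tau/(q\mu)$.*

**Proof** The Taylor polynomials of $r_\pm$ satisfy $\tilde r_++\tilde r_-\ge V$. So for some $y$ we have $\tilde r_y\ge V/2$ on at least half of $Q$. By (R1), (6) and $\eta\le V/4$, at least $q/5$ noise points with label $y$ satisfy $r_y\ge V/4$.

The class has total weight one, so at least $q/10$ of these points have a copy with $\alpha_u\le10/(q\mu)\le C/2$. Let $S$ contain one such copy of each. By (2), $\tau\alpha_u\ge V/4$ on $S$. This bounds $V$ as claimed. With (3) it gives $\alpha_u\ge1/l$, and also $\tau\ge1/l$ if $\tau$ is learned. ■

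**Lemma 5** *There are a constant $\kappa\ge1$, independent of $K$, and a number $\delta_0\ge\Theta^{-O(1)}$ with the following property. In a regular sample, any set $S$ of at least $q/10$ different noise points with a common label satisfies*

$$M_1(P-P(0))\le\kappa^k\max_{u\in S}|\nabla P(x_u)|\qquad(P\in\mathcal P_k,\ 1\le k\le D').\tag{8}$$

*This remains true if the points are moved within $X$ by at most $\delta_0$ in each coordinate.*

**Proof** By (R1), the subset $Y$ of $Q$ on which $|\nabla P|^2\le\max_S|\nabla P|^2$ has volume at least $\sigma^n/10$. The inequality of Brudnyi and Ganzburg (1973) states that a polynomial $h$ of degree $d$ satisfies

$$\sup_X|h|\le(4n\operatorname{vol}X/\operatorname{vol}Y)^d\sup_Y|h|.$$

Apply it to $|\nabla P|^2$ and integrate from $0$. Bernstein's growth inequality, used in each variable, gives $M_1(h)\le(1+\sqrt2)^{nk}\sup_X|h|$ for $h\in\mathcal P_k$. This proves (8) with some constant $\kappa_0$.

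The second partial derivatives of $P$ on $X$ are at most $k^2M_1(P-P(0))$ in modulus. We may therefore take $\kappa=2\kappa_0$ and $\delta_0=\kappa_0^{-D'}/(2n^2D'^2)$. ■

## 5. Bounding the Number of Cosines

In this section $\mu=1$. We first show that a large family of cosines spans a function that is quantitatively far from polynomials. We then use that function to detect curvature of the optimal value.

### 5.1 Escaping from the Polynomials

We need a form of the classical estimate for division by a polynomial.

**Lemma 6** *If $P$ has degree at most $D$ and $w$ is entire, then $M_R(P)M_R(w)\le2^DM_{3R}(Pw)$.*

**Proof** Let $|w|$ and $|P|$ attain their maxima on the polydisc at $z$ and $z'$. Restrict both functions to $z+\zeta(z'-z)$, which lies in the polydisc of radius $3R$ for $|\zeta|\le1$. By subharmonicity, $\log|w(z)|$ is at most the mean of $\log|w|$ over $|\zeta|=1$. Factor the restriction of $P$ and use $|1-\zeta_0|\le2\max(1,|\zeta_0|)$ for each root $\zeta_0$. By Jensen's formula, $\log|P(z')|$ is at most $D\log2$ plus the mean of $\log|P|$. Add the two inequalities. ■

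The next lemma assumes no separation between the frequencies.

**Lemma 7** *Let $\mathcal T$ be the real span of more than $\dim\mathcal P_{2D}$ functions $\cos(\gamma_j^Tz-\vartheta_j)$, where the $\gamma_j\in\Gamma$ are nonzero and distinct up to sign. Let $\tilde r\in\mathcal P_D$ be nonzero, and let the points $x_u\in X$, $u\in S$, satisfy (8). Then some $w\in\mathcal T$ satisfies $M_2(w)\le e^{2nD}$ and*

$$\max_{u\in S}|\nabla(\tilde rw-P)(x_u)|\ge e^{-cD}M_1(\tilde r)\qquad\text{for all }P\in\mathcal P_D,$$

*where $c$ is independent of $K$.*

**Proof** Put $T=36e^{9n}$, $c_0=18nT+4$ and $c_1=\lceil2c_0\rceil$. Let $R\ge3T$ be a constant to be chosen in terms of $n$ and $\kappa$, and put $\Lambda=3TD/R$. By (5), we may assume $\Omega<\Lambda\le D$. For a multi-index $a$, write $|a|$ for its order.

The cosines are linearly independent, so some nonzero $v\in\mathcal T$ has all derivatives of order at most $2D$ equal to zero at the origin. Since $\Lambda>\Omega$, the numbers $\Lambda^{-|a|}|\partial^av(0)|$ tend to zero. Scale $v$ so that their maximum is one, attained at $a^*$. Then $|a^*|>2D$.

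Choose $a'\le a^*$ of even order with $|a^*-a'|\in\{2D,2D+1\}$. Derivatives of even order preserve $\mathcal T$, so $w=\Lambda^{-|a'|}\partial^{a'}v$ belongs to $\mathcal T$. It satisfies $|\partial^aw(0)|\le\Lambda^{|a|}$ for all $a$, with equality at $a=a^*-a'$. Writing $w_j$ for the homogeneous part of degree $j$, we obtain, for every $\varrho>0$,

$$M_\varrho(w_j)\le\frac{(n\Lambda\varrho)^j}{j!},\qquad M_\varrho(w)\le e^{n\Lambda\varrho},\qquad M_R(w)\ge T^{2D}.$$

The last inequality is Cauchy's estimate for the coefficient of index $a^*-a'$.

Normalize $M_R(\tilde r)=1$, so that $M_1(\tilde r)\le1$, and put $h=\tilde rw$. Lemma 6 and the bounds above give

$$M_{3R}(h)\ge2^{-D}T^{2D},\qquad\sum_{j\le D}M_{3R}(h_j)\le3^{D+1}T^De^{9nD},\qquad M_{6R}(h)\le e^{c_0D}.$$

By the choice of $T$, the first two inequalities imply $\sum_{j>D}M_{3R}(h_j)\ge2$. The third implies $\sum_{j>c_1D}M_{3R}(h_j)\le2^{-c_1D}e^{c_0D}\le1$. Hence some $j$ with $D<j\le c_1D$ satisfies

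$$M_1(h_j)\ge\frac{(3R)^{-c_1D}}{c_1D}\ge(6R)^{-c_1D}.$$

Let $h^*$ be the Taylor polynomial of $h$ of degree $D'=3c_1D$. Subtracting $P\in\mathcal P_D$ does not affect its part of degree $j$. So (8) gives

$$\max_S|\nabla(h^*-P)|\ge(6R\kappa^3)^{-c_1D}.$$

On the other hand,

$$\sup_X|\nabla(h-h^*)|\le\sqrt n\,M_2(h-h^*)\le\sqrt n\,e^{c_0D}(27R^3)^{-c_1D}.$$

For $R$ large, this is at most half of the preceding lower bound. ■

### 5.2 Writing the Optimal Value as a Maximum

Fix the labels of the noise points, with at least $0.45q$ in each class, and let $x\in Q^q$ list their positions. The *restricted problem* is (1) with $p$ supported in $\Gamma$ and $\tau\in I'=I\cap[l^{-A},1]$. Denote its value by $W(x)$. By Lemmas 3 and 4, at a regular sample every solution of (1) solves the restricted problem. In this subsection, $t$ and $U$ refer to the restricted problem.

Let $\theta=(\tau,\rho_+,\rho_-,\nu)$, where $\tau\in I'$ and $\nu$ is a finite positive measure on $\Gamma\times[0,2\pi]$. Define

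$$f_\nu(z)=\int\sqrt{G(\gamma)}\cos(\gamma^Tz-\vartheta)\,d\nu(\gamma,\vartheta),\qquad\psi(r)=\max_{0\le a\le C}(2ar-\tau a^2),$$

$$\Phi_\theta(x)=2\rho_++2\rho_--(1-\tau)|\nu|^2-\sum_u\psi\big(\rho_{y_u}-(1-\tau)y_uf_\nu(x_u)\big).$$

The derivative $\psi'$ is $2/\tau$-Lipschitz, and $\psi(r)=r^2/\tau$ for $0<r<\tau C$. For any $\alpha\in\mathcal A$, choosing $a=\alpha_u$ in the $u$th term gives

$$\Phi_\theta(x)\le(1-\tau)\big(2|\nu|\sqrt{t(\alpha)}-|\nu|^2\big)+\tau|\alpha|^2\le U(\alpha).$$

Thus $\Phi_\theta\le W$ everywhere.

Given a solution at $x$, take its $\tau$ and $\rho_\pm$, and let $\nu$ be the image of $\sqrt t\,p$ under $\gamma\mapsto(\gamma,\arg F_\alpha(\gamma))$. If $\tau=1$, take $\nu=0$. Then $f_\nu=f$, and (2) gives

$$\psi'(r_{y_u}(x_u))=2\alpha_u,\qquad\Phi_\theta(x)=W(x).\tag{9}$$

So $W$ is the maximum of the functions $\Phi_\theta$ with $|\rho_\pm|\le3$ and $|\nu|\le2$. Their gradients have a common Lipschitz constant. Hence $W$ is semiconvex, that is, it becomes convex after adding a multiple of $|x|^2$.

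Partition $Q^q$ into equal cubes of side $\delta\ge\Theta^{-O(1)}$, where $\delta\le\delta_0$ and $4\sqrt{\Omega\delta l^A}\le1/(2l)$.

**Lemma 8** *Suppose that one of these cubes contains a regular sample. Then there is a set $S$ of noise indices with a common label such that, at every $x$ in the cube, (8) holds and every solution of the restricted problem satisfies $1/(2l)\le\alpha_u<C$ for $u\in S$.*

**Proof** Take a solution $(\alpha^\circ,\tau^\circ,p^\circ)$ at the regular sample $x^\circ$, and let $S$ be given by Lemma 4. Lemma 5 gives (8) throughout the cube.

Moving from $x^\circ$ to $x$ changes $U$ by at most $8\Omega\delta$. If $\alpha$ belongs to a solution at $x$, strong convexity of $L$ therefore gives

$$W(x^\circ)+l^{-A}|\alpha-\alpha^\circ|^2\le L_{x^\circ}(\alpha;\tau^\circ,p^\circ)\le U_{x^\circ}(\alpha)\le W(x^\circ)+16\Omega\delta.$$

Thus $|\alpha-\alpha^\circ|\le1/(2l)$. The claim follows because $C\ge20/l$. ■

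### 5.3 Measuring the Curvature

Take a cube as in Lemma 8, and let $y$ be the label of $S$. Freeze the positions outside $S$ at any values in that cube. The remaining positions range over a cube $B\subset\mathbb R^{n|S|}$, and all derivatives of $W$ and $\Phi_\theta$ below refer to them.

Let $\Pi(x)$ be the orthogonal projection onto the orthogonal complement of

$$\{(\nabla P(x_u))_{u\in S}:P\in\mathcal P_D\}.$$

Its range consists of the motions that preserve, to first order, all moments of degree at most $D$. We have $\Pi=\mathrm{Id}-J(J^TJ)^{-1}J^T$, where the columns of $J$ are the gradient vectors of the nonconstant monomials. By (8) and Parseval's identity, the least singular value of $J$ is at least $\kappa^{-D}$. So $\Pi$ is smooth, with first derivatives bounded by $\Theta^{O(1)}$.

By Alexandrov's theorem, a semiconvex function has a second-order expansion almost everywhere. Its distributional Hessian is the sum of this pointwise Hessian and a positive semidefinite singular measure (Evans and Gariepy, 2015, Chapter 6). At interior points of $B$ where $W$ has such an expansion, define

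$$E(x)=\operatorname{tr}(\Pi\nabla^2W)+(\operatorname{div}\Pi)^T\nabla W .$$

**Lemma 9** *There is $\eta_1=\eta\,\Theta^{O(1)}$ with the following properties. If $E(x)$ is defined and $\theta$ comes from any solution at $x$, then $H=\nabla^2W(x)-\nabla^2\Phi_\theta(x)$ is positive semidefinite and*

$$E(x)\ge\operatorname{tr}(\Pi H)-\eta_1.\tag{10}$$

*Moreover, for every $\lambda>0$,*

$$\operatorname{vol}\{x\in B:E(x)\ge\lambda\}\le\lambda^{-1}\eta\,\Theta^{O(1)}\operatorname{vol}B.\tag{11}$$

**Proof** By Lemma 8 and (2), near $x$ the function $\Phi_\theta$ equals a constant minus $\tau^{-1}\sum_{u\in S}r_y(x_u)^2$. Apply (6) to $r_y^2$. At every point, $\Pi$ annihilates the contribution of its Taylor polynomial to $\nabla\Phi_\theta$. Therefore

$$|\Pi\nabla\Phi_\theta|\le\eta_1,\qquad|\operatorname{div}(\Pi\nabla\Phi_\theta)|\le\eta_1\qquad\text{at }x.$$

The function $W-\Phi_\theta$ has a minimum at $x$, so its gradient vanishes there and $H\succeq0$. Hence $E=\operatorname{tr}(\Pi H)+\operatorname{div}(\Pi\nabla\Phi_\theta)$ at $x$, which proves (10). We also obtain $E\ge-\eta_1$ and $|\Pi\nabla W|\le\eta_1$ almost everywhere.

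The distributional divergence of $\Pi\nabla W$ is $E\,dx$ plus a nonnegative measure. For a smooth cutoff $0\le\chi\le1$ supported inside $B$, this gives

$$\int\chi E\le-\int\nabla\chi^T\,\Pi\nabla W\le\eta_1\int|\nabla\chi|.$$

Let $\chi$ increase to one through products of unimodal functions of one variable. Then $\int|\nabla\chi|\le2nl\operatorname{vol}B/\delta$, and so

$$\int_B(E+\eta_1)\le\eta_1(1+2nl/\delta)\operatorname{vol}B.$$

Markov's inequality gives (11). ■

**Lemma 10** *Suppose that $E(x)$ is defined, the sample at $x$ is regular, and some optimal kernel has more than $\dim\mathcal P_{2D}$ cosines. Then $E(x)\ge\Theta^{-O(1)}$.*

**Proof** The solution in question has $\tau<1$ and $t\ge t_0$. We may assume that $p$ has finite support. Indeed, split $\Gamma$ into $\dim\mathcal P_{2D}+1$ symmetric Borel sets of positive mass. On each, Carathéodory's theorem replaces $p$ by a finitely supported measure with the same mass and the same contribution to the kernel matrix. The result is optimal and still has more than $\dim\mathcal P_{2D}$ cosines.

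Merging opposite frequencies, we can write $f=\sum_j\nu_j\phi_j$ with $\nu_j>0$, where

$$\phi_j(z)=\sqrt{G(\gamma_j)}\cos(\gamma_j^Tz-\vartheta_j),\qquad\sum_u\alpha_uy_u\phi_j(x_u)=\sqrt t.\tag{12}$$

The frequencies are nonzero because $F_\alpha(0)=0$.

Write $r=r_y$, and let $\tilde r$ be its Taylor polynomial of degree $D$. Since $r(x_u)=\tau\alpha_u$ on $S$, we have $M_1(\tilde r)\ge l^{-A-1}/4$. Take $w=\sum_jb_j\phi_j$ from Lemma 7, and put

$$\bar b=\sum_jb_j,\qquad v=w-\bar b\phi_1 .$$

By (12), $|\bar b|\le2e^{2nD}/\sqrt{t_0}$. Hence $\sum_uv(x_u)^2\le Z$ for some $Z=\Theta^{O(1)}$. The coefficients of $v$ sum to zero, so $\sum_u\alpha_uy_uv(x_u)=0$.

Let $g=(\nabla(rv)(x_u))_{u\in S}$, and decompose

$$rv=\tilde rw+(r-\tilde r)w-\bar b\,r\phi_1 .$$

By (6), the gradient on $X$ of the last two terms is within $\eta\,\Theta^{O(1)}$ of the gradient of an element of $\mathcal P_D$. Lemma 7 and (5) now give

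$$|\Pi g|\ge e^{-cD}l^{-A-1}/4-\eta\,\Theta^{O(1)}\ge\Theta^{-O(1)}.\tag{13}$$

For small $\varepsilon$ of either sign, replace $(1-\tau)f$ by $(1-\tau)f+\varepsilon v$. This keeps $\nu$ positive and preserves its mass. Since $\psi'$ is $2/\tau$-Lipschitz, for $x'$ near $x$ we get

$$W(x')-\Phi_\theta(x')\ge\varepsilon\sum_u\psi'(r_{y_u}(x'_u))\,y_uv(x'_u)-\frac{\varepsilon^2}\tau\sum_uv(x'_u)^2.$$

By (9), the first sum vanishes at $x'=x$. Its gradient there is $2yg/\tau$. Put $\xi=\Pi g/|\Pi g|$, $x'=x+h\xi$ and $\varepsilon=hy|\Pi g|/Z$. Dividing by $h^2$ and letting $h\to0$ gives

$$\tfrac12\,\xi^TH\xi\ge\frac{|\Pi g|^2}{\tau Z}.$$

Since $H\succeq0$ and $\xi$ is a unit vector in the range of $\Pi$, we have $\operatorname{tr}(\Pi H)\ge\xi^TH\xi$. The lemma follows from (10), (13) and (5). ■

### 5.4 Establishing Sparsity and Uniqueness

**Theorem 11** *There is a constant $c=c(n,G,Q,A)$ such that the following holds for large $l$. Let the sample consist of $q\ge c(D_l^n+\log l)$ independent noise points and $l-q$ arbitrary deterministic labelled points of $X$. Let $20/q\le C\le\infty$, and let $\tau$ be learned or fixed in $[l^{-A},1)$. Then, with probability at least $1-l^{-A}$, the optimal kernel of (1) is unique and has at most $cD_l^n$ cosines.*

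**Proof** Put $m=\dim\mathcal P_{2D}$. Consider the regular samples that admit an optimal kernel with more than $m$ cosines. By Lemmas 9 and 10, they occupy a fraction at most $\eta\,\Theta^{O(1)}$ of each slice $B$. Integrate over the frozen positions, sum over the cubes that contain a regular sample, and average over the labels. The probability of such a sample is at most $\eta\,\Theta^{O(1)}$.

Now fix $K$, using (5), so that this is at most $l^{-A-1}$ and all earlier requirements hold. Then $m=O(D_l^n)$. By (7), with probability at least $1-2l^{-A-1}$ the sample is regular and every optimal kernel has at most $m$ cosines.

For uniqueness we use a dimension count of the kind found in Jiang (2026, Proposition 3). The functions

$$h(z)=a_0+\sum_{j=1}^{2m}\big(a_j\cos\gamma_j^Tz+b_j\sin\gamma_j^Tz\big)$$

have $k=2m(n+2)+1$ parameters. We claim that, almost surely, no nonzero $h$ vanishes at $k+1$ noise points. At a zero of a nonzero analytic function, some partial derivative (possibly of order zero) vanishes and has nonzero gradient. Fix such a derivative for each of the $k+1$ points. The parameters and points satisfying these conditions form a manifold of dimension $k+(k+1)(n-1)<(k+1)n$. Its projection onto the points is a null set. There are countably many choices of derivatives, so the claim follows.

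Let $(\tau,p)$ and $(\tau',p')$ be optimal. Both form solutions with the same $\alpha$, and $\tau,\tau'>0$ by Lemma 4. By (2), the function $r_y/\tau-r'_y/\tau'$ vanishes on the set $S$ of that lemma. If $c$ is large enough, then $|S|>k$, so this function is identically zero. Comparing coefficients, and using $F_\alpha\ne0$ at every frequency that occurs, we find

$$\frac{1-\tau}\tau\,p(\{\pm\gamma\})=\frac{1-\tau'}{\tau'}\,p'(\{\pm\gamma\})\qquad\text{for all }\gamma.$$

Summing over the pairs gives $\tau=\tau'$, and then $k_p=k_{p'}$. ■

## 6. A Matching Lower Bound

An optimal $\alpha$ must nearly cancel the label noise in about $D_l^n$ independent directions. We show that a kernel with fewer cosines has too few parameters to do this. The small-ball estimate follows the Fourier method of Esseen (1966) and Halász (1977). In this section constants may also depend on $a$.

**Theorem 12** *Fix $0<a\le1$. In the model of Section 4, assume (4), $q\ge l^a$ and $q\mu\ge al$. Suppose that either $\tau$ is fixed and $\tau/(1-\tau)\le\mu l^{-a}$, or $\tau$ is learned and $\mu\ge l^a$. Then there is a constant $c'>0$ such that, for large $l$ and with probability at least $1-l^{-A}$, every optimal kernel has at least $c'D_l^n$ cosines.*

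**Proof** We have $t\le V/(1-\tau)$ when $\tau$ is fixed and $t\le V$ when it is learned. For a regular sample, Lemma 4 therefore gives

$$\sqrt t\le T:=7l^{-a/2}q^{-1/2}.$$

*Test functions.* Put $\varepsilon=a/(8n+8)$ and $\Delta=l^{-\varepsilon}$. Let $N=\lfloor cD_l\rfloor$ with $c$ small, and let $d=N^n$. Divide $Q$ into $d$ equal cubes with lower corners $z_1,\dots,z_d$. In one coordinate, with nodes $\zeta_1,\dots,\zeta_N$, attach to $\zeta_k$ the function

$$\prod_{j\ne k}\sin\frac{\zeta-\zeta_j}{\sigma N}\quad\text{if }s>1,\qquad\qquad\frac1N\sum_{j=0}^{N-1}\cos\frac{2\pi j(\zeta-\zeta_k)}\sigma\quad\text{if }s\le1.$$

Both vanish at the other nodes and have Fourier coefficients of total modulus at most one. The first has frequencies at most $1/\sigma$ and modulus at least $(2N^2)^{-N}$ at $\zeta_k$. The second has frequencies at most $2\pi N/\sigma$ and value one at $\zeta_k$.

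If the constant in $N$ is small enough, rescaled tensor products give real functions $g_k(z)=\int e^{i\gamma^Tz}d\lambda_k(\gamma)$, $k=1,\dots,d$, with

$$\int G^{-1/2}\,d|\lambda_k|\le1,\qquad g_k(z_j)=\Delta\delta_{jk}.$$

In particular $|g_k|\le1$ and $|\nabla g_k|\le c$. With $g=(g_1,\dots,g_d)$, every solution at a regular sample satisfies

$$\Big\|\sum_u\alpha_uy_ug(x_u)\Big\|_\infty\le\sqrt t\le T.\tag{14}$$

At each corner $z_j$ take a cell in $Q$ of side $c\Delta/d$, so small that on it every entry of $g/\Delta$ is within $1/(2d)$ of its value at $z_j$. Each cell has probability at least $l^{-2n\varepsilon}$. By Chernoff's bound, with probability at least $1-l^{-A-1}$ every cell contains at least $M=\lceil ql^{-2n\varepsilon}/2\rceil$ different noise points. Condition on such positions, leaving the labels random.

*A small-ball estimate.* Fix functions $w_+,w_-$ on $X$ with $w_++w_-\ge2/l$, and put $Z=\sum_uy_uw_{y_u}(x_u)g(x_u)$. Up to a constant vector,

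$$Z=\sum y_ub_u\,g(x_u)/\Delta,\qquad b_u=\tfrac12\mu\Delta(w_++w_-)(x_u)\ge b:=a\Delta/q,$$

where the sum now runs over the $q$ noise points. Bounding the indicator of a cube by a product of Fejér kernels gives

$$\Pr(\|Z\|_\infty\le2T)\le(2T)^d\int_{\|\xi\|_\infty\le1/T}\prod_u\big|\cos\big(b_u\xi^Tg(x_u)/\Delta\big)\big|\,d\xi .$$

Keep only $M$ disjoint groups of factors, each containing one point from every cell, and apply Hölder's inequality with exponent $M$. Within a group, the matrix with rows $g(x_u)/\Delta$ is within $1/2$ of the identity in the $\ell_\infty$ operator norm. It has determinant at least $2^{-d}$ and maps the domain of integration into $[-2/T,2/T]^d$. Change variables by this matrix and use

$$\int_{-2/T}^{2/T}|\cos b_u\zeta|^M\,d\zeta\le\frac c{\sqrt M}\Big(\frac1T+\frac1b\Big).$$

The result is

$$\Pr(\|Z\|_\infty\le2T)\le\Big(\frac{c(1+T/b)}{\sqrt M}\Big)^d\le\big(c\,l^{-a/2+(n+1)\varepsilon}\big)^d\le l^{-ad/4}.\tag{15}$$

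*Counting the sparse solutions.* Consider a solution at a regular sample with at most $m\le d$ cosines. By (2), $\alpha_u=w_{y_u}(x_u)$, where $w_y$ is $r_y/\tau$ clipped to $[0,C]$. By (3), $w_++w_-\ge2/l$.

The pair $(w_+,w_-)$ is determined by $\tau\in[l^{-A},1]$, by $\rho_\pm\in[-3,3]$, and by $m$ amplitudes in $[0,2]$, phases in $[0,2\pi]$ and frequencies in $\Gamma$. Its dependence on these parameters is $l^{O(1)}$-Lipschitz in the uniform norm on $X$. So the set of all such pairs with $w_++w_-\ge2/l$ contains a deterministic $l^{-3}$-net of size $l^{O(m+1)}$.

By (14), the nearest member of the net satisfies $\|Z\|_\infty\le T+l^{-2}\le2T$. By (15), the probability that any member does so is at most $l^{O(m+1)-ad/4}$. This is below $l^{-A-1}$ when $m$ is a sufficiently small multiple of $d$. Adding the failure probabilities of (7) and of the cell counts completes the proof. ■

**Corollary 13**

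*(i) Let the sample be drawn independently from a distribution on $X\times\{\pm1\}$ that dominates $a$ times the law of a noise point, where $a>0$. Let $C\ge40/(al)$, and let $\tau$ be learned or fixed in $[l^{-A},1)$. With probability at least $1-3l^{-A}$, the optimal kernel is unique and its number of cosines $m$ is at most $cD_l^n$. If $\tau$ is fixed in $[l^{-A},l^{-a}]$, then with the same probability*

$$c'D_l^n\le m\le cD_l^n .$$

*(ii) Let $\tau$ be learned or equal to a constant in $(0,1)$. For large $l$ and every $q\le l/4$ allowed in Theorem 11, the deterministic points can be chosen so that $m\ge c'D_l^n$ with probability at least $1-l^{-A}$.*

**Proof** For (i), write the distribution as a mixture in which the noise law has weight $a$. Condition on which points come from the other component, and on their values. Except with probability $e^{-al/8}$, at least $al/2$ independent noise points remain. Apply Theorem 11, and Theorem 12 with $\mu=1$ and $a/2$ in place of $a$.

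For (ii), include $\lfloor\sqrt l\rfloor$ further noise points, each repeated $\lfloor\sqrt l/2\rfloor$ times, and fill the sample arbitrarily. Conditionally on the original $q$ noise points, Theorem 12 applies with $a=1/4$. By Fubini's theorem, some realization of the repeated points has the required property. ■

The hypothesis in (i) holds, for a suitable $Q$, whenever both classes occur and have densities that are continuous and positive at a common interior point of $X$.

## 7. Conclusions

The linear bound on the number of cosines is correct in the worst case, where it can be lowered to $l-1$ and no further. Polylogarithmically many noise points make the optimal kernel unique and reduce the number to $O(D_l^n)$, and this order is sharp. The exact optimal classifier can then be evaluated in time polylogarithmic in $l$. Within the family $\exp(-\beta\|\gamma\|^s)$, faster decay lowers the order while $s\le1$, and all $s>1$ give the same order.

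Several cases are not covered. Our constants grow rapidly with $n$, so the results concern fixed dimension. Theorem 11 does not treat $\tau=0$, separable classes without added noise, or polynomially decaying stabilizers. For constant or learned $\tau$, the lower bound is proved for suitably chosen data, and particular distributions may need fewer cosines.
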